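# A Sharp Dimension Threshold for Unlearning by Model Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

The certificate for unlearning by model clipping does not depend on the number of parameters $d$, and a recent audit detects nothing even when that certificate is as weak as $\varepsilon=10^5$. We ask whether $d$ matters. For smooth nonconvex losses we find a sharp threshold, given by one explicit number $\rho$ that decreases with $d$. If $\rho<1$, the worst-case $\varepsilon$ after $T$ steps is of order $d\rho^{2T}$, and it vanishes after $\log d/(2\log(1/\rho))+O(1)$ steps. The existing certificate requires exponentially many steps. If $\rho>1$, there is a loss on which a single audit run proves $\varepsilon=\Omega(d)$ even after $e^{\Omega(d)}$ steps. On both sides of the threshold, our certificate and the worst-case audited lower bound agree up to constant factors.

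## 1 Introduction

Machine unlearning asks for a cheap way to remove the effect of some training data from a trained model. A certificate bounds the remaining effect from above by a parameter $\varepsilon$. An audit bounds it from below by attacking the unlearned model.

Model clipping [2] is one of the few certified methods for nonconvex losses. It repeatedly takes a gradient step on the retained data, projects onto a ball of radius $C$, and adds Gaussian noise of scale $\sigma$. Sarmasarkar, Koloskova and Koyejo [1] audit it by hiding a random sign vector in the choice of forget set. They obtain $\varepsilon_{\mathrm{LB}}\approx0$ for every certified configuration, including one certified only at $\varepsilon=10^5$. They obtain nonzero bounds for a variant with a larger radius and less noise.

The certificate distinguishes these configurations through $C/\sigma$ and ignores the size of the model. We ask: *with the radius, noise and smoothness fixed, does a larger model forget faster, and at what size is there nothing left to audit?*

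There is a reason to expect an effect. Noise increases the squared norm by about $\sigma^2d$, so the next projection rescales the whole model, including the directions that carry the forget set. However, the gradient step can expand those directions, and it can also move the iterate back inside the ball. A single step therefore need not contract. We determine exactly when the rescaling prevails over many steps. For step size $\gamma$, $\beta$-smooth losses and no weight decay, the critical dimension is

$$
d^\star=\frac{4\gamma\beta}{(1-\gamma\beta)^2}\cdot\frac{C^2}{\sigma^2}.
$$

Our contributions are the following.

- **Certificate.** Above $d^\star$, model clipping is $(0,\delta)$-certified after logarithmically many steps (Theorem 4.3 and Corollary 4.4). The bound is explicit and holds for every learner. It assumes neither convexity nor bounded gradients.
- **Matching audit.** On suitable instances, one run of the audit of [1] attains our upper bound up to a constant factor (Theorem 4.1). Thus both the threshold and the rate of decay are exact.
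- **Audited configurations.** Take the configuration that [1] certifies at $\varepsilon=10^5$ after 4041 steps. For any $100$-smooth loss, it is $(0,10^{-5})$-certified after 26 steps (Section 6). A weaker improvement holds without smoothness (Section 7).

## 2 Related work

The certificate for model clipping [2, Theorem 4.2] uses contraction coefficients of Gaussian kernels [3, 4]. In our setting it gives $\delta=\theta_\varepsilon^{T+1}$, where $\theta_\varepsilon$ is the hockey-stick divergence between two unit Gaussians at distance $2C/\sigma$. For fixed $(\varepsilon,\delta)$ this requires $\exp((1+o(1))C^2/2\sigma^2)$ steps. It makes no assumption on the loss.

Privacy amplification by iteration gives faster rates for convex or dissipative losses [5, 6, 7]. For general smooth losses, the rate guaranteed for Langevin unlearning is again exponentially small in $C^2/\sigma^2$ [8]. The exponential sharpness of mixing bounds for nonconvex projected Langevin chains is studied in [9]. The analyses in [2–8] use the projection as a nonexpansive map with bounded range, and we know of no bound in this literature that improves with $d$. Our lower bound shows that a dimension-free certificate must need exponentially many steps, even for smooth losses.

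High-temperature results for spin systems are the closest analogues of our upper bound. The curvature of a high-dimensional sphere can overcome nonconvexity [10, 11], and a small spread of interaction eigenvalues implies a log-Sobolev inequality [12]. Those results concern reversible dynamics with a known Gibbs measure. Model clipping has a finite step size, a loss that changes with the minibatch, and no explicit stationary law.

We borrow three ideas. The upper bound uses the classical fact that quasiconformal maps almost preserve $\int\|\nabla f\|^d$ (see [13] for background). The lower bound stores codewords as attractors, as associative memories do [14]. The audit is that of [1], which builds on one-run privacy auditing [15].

## 3 Problem setup

### 3.1 Certified unlearning

Write $X\approx_{\varepsilon,\delta}Y$ if $\Pr[X\in E]\le e^\varepsilon\Pr[Y\in E]+\delta$ for all measurable $E$, and likewise with $X$ and $Y$ exchanged.

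**Definition 3.1** ([1, 2]). An unlearning algorithm $\mathcal U$ is $(\varepsilon,\delta)$-certified for a learner $\mathcal A$ if there is a reference algorithm $\overline{\mathcal A}$ such that, for all datasets $\mathcal D$ and forget sets $\mathcal D_f\subseteq\mathcal D$,

$$
\mathcal U(\mathcal A(\mathcal D),\mathcal D,\mathcal D_f)\approx_{\varepsilon,\delta}\overline{\mathcal A}(\mathcal D\setminus\mathcal D_f).
$$

### 3.2 Model clipping

Let $\mathbb B\subset\mathbb R^d$ be the closed ball of radius $C$ about the origin, with $d\ge8$. Put $q(u)=\min\{1,C/\|u\|\}$, so that $\Pi(u)=q(u)u$ is the projection onto $\mathbb B$. Starting from $y_0=\Pi(\mathcal A(\mathcal D))$, model clipping computes

$$
x_t=y_t+\sigma\xi_t,\qquad y_{t+1}=\Pi(F_t(x_t)),\qquad F_t(x)=x-\gamma(\nabla\ell_t(x)+\lambda x), \tag{1}
$$

and outputs $x_T$ for some $T\ge1$. The $\xi_t$ are independent standard Gaussian vectors, $\lambda\ge0$ is the weight decay, and $\ell_t$ is the loss on the $t$-th retain minibatch.

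In [1, 2] the initial clipping and noise may have their own parameters, and noiseless fine-tuning may follow. Our upper bounds cover the first change at the cost of one step, and the second by post-processing. Our lower bounds concern $x_T$, as does the step-by-step audit in [1].

A loss is $\beta$-smooth if its gradient is $\beta$-Lipschitz. Define

$$
a=1-\gamma\lambda-\gamma\beta,\qquad b=1-\gamma\lambda+\gamma\beta,\qquad s=\frac{\sigma^2d}{C^2},\qquad \rho=\frac{b}{a\sqrt{1+s}}.
$$

We assume $a>0$, which is a step-size condition, and $b>1$, which means that weight decay does not force convexity. Then $\rho<1$ exactly when $d>d^\star:=(b^2/a^2-1)C^2/\sigma^2$.

The upper bound needs only the following property.

**Definition 3.2.** A map $F:\mathbb R^d\to\mathbb R^d$ is *$(b,\kappa)$-regular* if it is injective, $b$-Lipschitz, and satisfies $\|\nabla F\|_{\mathrm{op}}\le\kappa\,|\det\nabla F|^{1/d}$ almost everywhere.

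If $\ell_t$ is $\beta$-smooth, then $a\|x-x'\|\le\|F_t(x)-F_t(x')\|\le b\|x-x'\|$. Hence $F_t$ is $(b,b/a)$-regular.

### 3.3 Threat model

As in [1], the minibatch order is public and the noise is hidden. The maps $F_t$ are fixed by the retain set and its order. The auditor may inspect all weights of the unlearned model.

The audit of [1] fixes a retain set and an even number $m$ of candidate batches. It draws $S$ uniformly from the $M=\binom m{m/2}$ balanced sign vectors. The batches with $S_j=+1$ are added to the training set and then unlearned, and the auditor guesses $S$. If the guess is exactly right in a single run, the test of [1, Lemmas 4.1 and 4.2], at level $\zeta$ and $\delta=0$, reports

$$
\varepsilon_{\mathrm{LB}}=\tfrac12\log\frac{\zeta(M-1)}{1-\zeta}. \tag{2}
$$

## 4 The threshold

Let $\varepsilon^\star(T)$ be the infimum of the $\varepsilon\ge0$ for which (1) is $(\varepsilon,\delta)$-certified for all learners and all $\beta$-smooth minibatch losses.

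**Theorem 4.1.** Fix $a,b,s$ with $\rho\ne1$, and fix $\delta,\zeta\in(0,1)$. Put

$$
n_T=d\,\min\{1,\rho\}^{2T}.
$$

There are constants $c,K>0$, depending only on the fixed parameters, such that the following hold for $d\ge K$.

1. For every $T$ we have $\varepsilon^\star(T)\le Kn_T$. If $n_T\le c$, then $\varepsilon^\star(T)=0$.
2. If $n_T\ge K$ and $T\le e^{cd}$, then $\varepsilon^\star(T)\ge cn_T$. Moreover, for some learner and some $\beta$-smooth losses, one run of the audit reports $\varepsilon_{\mathrm{LB}}\ge cn_T$ with probability at least $1-e^{-cn_T}$.

Consequently, the worst-case number of steps needed for any fixed $\varepsilon\ge0$ and $\delta\in(0,1)$ is

$$
\frac{\log d}{2\log(1/\rho)}+O(1)\quad\text{if }\rho<1,\qquad\qquad e^{\Theta(d)}\quad\text{if }\rho>1.
$$

The upper bound in the second case is the certificate of [2]. We prove part 1 in this section and part 2 in Section 5.

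### 4.1 Reduction to an integral inequality

Since one step need not contract distances, we track $\int\|\nabla f\|^{d+1}$ for a test function $f$. At this exponent, the Jacobian of the gradient step cancels almost all of its scaling. The next lemma accounts for the noise and the projection. Write

$$
Ph(y)=\mathbb E\,h(y+\sigma\xi),\qquad \theta=\Big(1+\frac{(d-4)\sigma^2}{C^2}\Big)^{-1/2},\qquad A=2\sqrt d\,\Big(1+\frac1s\Big).
$$

**Lemma 4.2.** For every measurable $h:\mathbb R^d\to[0,\infty)$,

$$
\int_{\mathbb R^d}\big[q(u)\,Ph(\Pi u)\big]^{d+1}\,du\le A\theta^d\int_{\mathbb R^d}h(x)^{d+1}\,dx.
$$

The proof is in Appendix A.

**Theorem 4.3.** Suppose every $F_t$ is $(b,\kappa)$-regular. Put

$$
\rho_d=\big(Ab\,(\kappa\theta)^d\big)^{1/(d+1)},\qquad \mu_T=\frac{4C}{\sigma}\sqrt{1+1/s}\;\rho_d^{\,T}.
$$

For any two runs of (1), started from arbitrary distributions on $\mathbb B$, there is a coupling of $y_T$ and $y_T'$ with $\mathbb E\|y_T-y_T'\|\le\sigma\mu_T$.

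*Proof.* Let $f_T$ be $1$-Lipschitz on $\mathbb R^d$. For $t=T-1,\dots,0$, define

$$
\psi_t=f_{t+1}\circ\Pi\circ F_t,\qquad f_t=P\psi_t,\qquad J_t=\int\|\nabla\psi_t\|^{d+1}.
$$

These functions are Lipschitz, and $f_0(y)=\mathbb E[f_T(y_T)\mid y_0=y]$. For $t<T$, the function $f_t$ is smooth and $\|\nabla f_t\|\le P\|\nabla\psi_t\|$.

Let $\operatorname{lip}f(x)=\limsup_{x'\to x}\|f(x')-f(x)\|/\|x'-x\|$. This quantity is submultiplicative under composition, and $\operatorname{lip}\Pi\le q$ everywhere. Hence, for almost every $x$, with $u=F_t(x)$,

$$
\|\nabla\psi_t(x)\|\le\|\nabla F_t(x)\|_{\mathrm{op}}\;q(u)\,\operatorname{lip}f_{t+1}(\Pi u).
$$

Regularity gives $\|\nabla F_t\|_{\mathrm{op}}^{d+1}\le b\kappa^d|\det\nabla F_t|$. The change-of-variables formula for injective Lipschitz maps then yields

$$
J_t\le b\kappa^d\int\big[q(u)\operatorname{lip}f_{t+1}(\Pi u)\big]^{d+1}du.
$$

For $t<T-1$, Lemma 4.2 with $h=\|\nabla\psi_{t+1}\|$ gives $J_t\le\rho_d^{d+1}J_{t+1}$. For $t=T-1$, integration in polar coordinates gives

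$$
J_{T-1}\le b\kappa^d\int q^{d+1}=b\kappa^d(d+1)\operatorname{vol}(\mathbb B).
$$

The density of $\sigma\xi$ is at most $(2\pi\sigma^2)^{-d/2}$, and $\operatorname{vol}(\mathbb B)\le(2\pi eC^2/d)^{d/2}$. By Jensen's inequality, for every $y$,

$$
\|\nabla f_0(y)\|^{d+1}\le(2\pi\sigma^2)^{-d/2}J_0\le\frac{d+1}{A}\Big(\frac{e}{s\theta^2}\Big)^{d/2}\rho_d^{(d+1)T}.
$$

Now $1/(s\theta^2)\le1+1/s$ and $(d+1)/A\le\sqrt d\le1.2^{d+1}$. Since $1.2\sqrt e<2$, we get $\|\nabla f_0\|\le2\sqrt{1+1/s}\,\rho_d^T$. So $f_0$ varies by at most $\sigma\mu_T$ on $\mathbb B$. Kantorovich–Rubinstein duality gives the coupling. ∎

### 4.2 Upper bounds on $\varepsilon$ and on every audit

Put

$$
e_\delta(\nu)=\nu^2/2+\nu\sqrt{2\log(2/\delta)}.
$$

The log-likelihood ratio of two unit Gaussians at distance $\nu$ has law $\mathcal N(\nu^2/2,\nu^2)$ under the first. It therefore exceeds $e_\delta(\nu)$ with probability at most $\delta/2$. Conditioning on a coupled pair $(y_T,y_T')$ shows that

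$$
\Pr\big[\|y_T-y_T'\|>\nu\sigma\big]\le\delta/2\quad\Longrightarrow\quad x_T\approx_{e_\delta(\nu),\delta}x_T'. \tag{3}
$$

**Corollary 4.4.** Under the assumptions of Theorem 4.3, the following hold for every learner.

1. Model clipping is $(0,\mu_T/\sqrt{2\pi})$-certified. It is also $(e_\delta(2\mu_T/\delta),\delta)$-certified for every $\delta\in(0,1)$.
2. Suppose an auditor sees the unlearned models of $L$ runs, with adaptively chosen forget sets. Suppose also that it reports $\varepsilon_{\mathrm{LB}}>0$ with probability at most $\zeta$ on every $(0,0)$-certified algorithm. Then on model clipping it does so with probability at most $\zeta+L\mu_T/\sqrt{2\pi}$.

*Proof.* As the reference, run (1) from $y_0'=0$. Any start computed from the retain set works equally well. Two unit Gaussians at distance $\nu$ have total variation distance at most $\nu/\sqrt{2\pi}$, which gives the first certificate. Markov's inequality and (3) give the second.

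The algorithm that always runs the reference is $(0,0)$-certified. Coupling it with model clipping one run at a time proves part 2. ∎

*Proof of Theorem 4.1, part 1.* If $\rho>1$, then $n_T=d$, and we apply (3) with $\nu=2C/\sigma=2\sqrt{d/s}$.

Let $\rho<1$ and $\kappa=b/a$. Then $\rho_d=\rho\,(1+O(\log d/d))$. For $T\le\sqrt d$ this gives $\mu_T^2=O(n_T)$. For $T>\sqrt d$ and large $d$ it gives $\mu_T\le\delta$. By Corollary 4.4, $\varepsilon^\star(T)=0$ whenever $\mu_T\le\delta$. Otherwise $2\mu_T/\delta\ge2$, so $\varepsilon^\star(T)\le e_\delta(2\mu_T/\delta)=O(\mu_T^2)$. ∎

**Remark 4.5 (What determines the rate).**

*Curvature.* A few sharp directions matter little. Suppose that at every point the regularised Hessian has eigenvalues in $[-\beta_-,1/(2\gamma)]$, with $\beta_-\ge0$, and that its positive eigenvalues sum to at most $\bar\beta d$. Since $\log(1-x)\ge-2x$ on $[0,1/2]$, Theorem 4.3 applies with $b=1+\gamma\beta_-$ and $\log\kappa=\gamma(\beta_-+2\bar\beta)$.

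*Size.* Appending parameters that the loss ignores leaves $\beta$ and the certificate of [2] unchanged. It can still move an instance across the threshold.

*Utility.* The theorem shows that the entire starting model is forgotten, including what was useful in it. This cost is shared by all certificates that are uniform over starting points [16].

## 5 Two instantiations of a loss that stores the forget set

Rescale so that $C=1$, which leaves $a,b,s$ unchanged. Choose unit vectors $v_S$, one for each balanced sign vector, with $\langle v_S,v_{S'}\rangle\le1/2$ for $S\ne S'$. These exist when $M\le e^{d/16}$, because a random pair in $\{\pm d^{-1/2}\}^d$ violates the condition with probability at most $e^{-d/8}$.

The learner outputs $v_S$ on the training set indexed by $S$. This is admissible, since neither [2] nor Theorem 4.1 restricts the learner.

Let $\mathcal K$ be the convex hull of the $v_S$. For scales $h_t>0$, let $\pi_t$ be the projection onto $h_t\mathcal K$, and set

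$$
\ell_t(x)=\beta\Big(\operatorname{dist}(x,h_t\mathcal K)^2-\tfrac12\|x\|^2\Big).
$$

Its gradient is $\beta(x-2\pi_t(x))$. Reflection in a convex set is nonexpansive, so $\ell_t$ is $\beta$-smooth. The update is

$$
F_t(x)=ax+(b-a)\pi_t(x).
$$

The auditor guesses $S'$ if $\pi_T(x_T)=h_Tv_{S'}$, and guesses arbitrarily otherwise.

**Lemma 5.1.** Let $0<w_t\le h_t$ for $0\le t\le T$. Suppose that $h_0+3w_0\le1$ and

$$
h_{t+1}+3w_{t+1}\le h_t\min\Big\{b,\frac{\rho}{1+\rho h_t}\Big\}\qquad(0\le t<T). \tag{4}
$$

Then, for every $S$, the guess is wrong with probability at most

$$
(M+2)\sum_{t=0}^T\exp\Big(-\frac{d\,w_t^2}{16(1+s)}\Big). \tag{5}
$$

The proof is in Appendix B. Below, $c_0\in(0,1/16]$ and $c_1>0$ depend only on $a,b,s$.

**Instantiation I: a fixed loss for $\rho>1$.** Take $h_t=h=(\rho-1)/(2\rho)$ for all $t$. The minimum in (4) equals $\tau=\min\{b,2\rho/(1+\rho)\}$, which lies in $(1,2)$. Thus $w_t=(\tau-1)h/3$ satisfies all the hypotheses. The bound (5) is at most $(M+2)(T+1)e^{-c_0d}$.

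**Instantiation II: shrinking minibatch losses for $\rho<1$.** Put $\eta_t=\rho^{(T-t)/2}$ and

$$
h_0=\tfrac12,\qquad h_{t+1}=\frac{\rho h_t}{(1+\rho h_t)(1+\eta_{t+1})},\qquad w_t=\frac{\eta_th_t}{3}.
$$

The hypotheses hold, with equality in (4). Since $h_t\le\rho^t$, both $\sum_t h_t$ and $\sum_t\eta_t$ are bounded independently of $T$. Unrolling the recursion therefore gives $h_t\ge c_1\rho^t$. It follows that $dw_t^2\ge(c_1^2/9)\,n_T\,\rho^{-(T-t)}$. Using $\rho^{-k}\ge1+k(1-\rho)$, we see that for large $n_T$ the bound (5) is at most

$$
(M+2)\sum_{k\ge0}e^{-c_0n_T\rho^{-k}}\le2(M+2)e^{-c_0n_T}.
$$

*Proof of Theorem 4.1, part 2.* Let $m$ be the largest even integer with $2^m\le e^{c_0n_T/3}$. Then $M\le e^{d/16}$. Also $M\ge2^{m/2}$, so $\log M=\Omega(n_T)$.

Suppose $T\le e^{c_0d/3}$ and $n_T$ is large. In both instantiations the guess fails with probability at most $6e^{-c_0n_T/3}\le e^{-c_0n_T/4}$. When it succeeds, (2) gives $\varepsilon_{\mathrm{LB}}=\Omega(n_T)$.

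The output of any reference algorithm is independent of $S$, so a guess computed from it is right with probability $1/M$. An $(\varepsilon,\delta)$-certificate therefore forces

$$
1-e^{-c_0n_T/4}\le e^\varepsilon/M+\delta.
$$

Hence $\varepsilon^\star(T)=\Omega(n_T)$. ∎

## 6 The configurations audited

We evaluate the threshold on the model clipping configurations of [1], with $\gamma=10^{-3}$ and $\lambda=5\times10^{-4}$. We take $d=2.7\times10^5$, our count from the architecture described there.

| $C$ | $\sigma$ | certified $\varepsilon$ in [1] | $s$ | $\beta$ at which $\rho=1$ |
|---|---|---|---|---|
| $0.2$ | $0.1$ | $1$ | $6.8\times10^4$ | $992$ |
| $0.1$ | $0.02$ | $10$ | $1.1\times10^4$ | $981$ |
| $0.225$ | $10^{-3}$ | $10^5$ | $5.3$ | $431$ |
| $5$ | $10^{-4}$ | none | $1.1\times10^{-4}$ | $0.027$ |

**Observations.** The three certificates span five orders of magnitude, yet all three configurations forget quickly for every $\beta$ up to several hundred. The uncertified variant crosses the threshold at $\beta\approx0.03$.

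In the third row, $\beta=100$ gives $\rho_d<0.486$ and $\mu_T/\sqrt{2\pi}<392\cdot0.486^T$. Allowing one extra step for the initial clipping, 26 steps give a $(0,10^{-5})$-certificate. The 4041 steps used in [1] give the same certificate for all $\beta\le425$.

**Scope.** These figures are conditional. The network in [1] has ReLU activations, so its loss is not smooth, and we have run no experiments. That paper also reports a zero bound after the first noisy step, which our results do not explain.

## 7 Unlearning on nonsmooth losses

When the noise alone is enough to leave the ball, a gradient bound can replace smoothness. In this section $\nabla\ell_t$ may be any measurable vector field.

**Proposition 7.1.** Suppose $\|\nabla\ell_t\|\le G$ everywhere and $\gamma\lambda<1$. Let $z=\log(4T/\delta)$, assume $d-1>4z$, and put

$$
R=\sigma\Big(d-1-2\sqrt{(d-1)z}\Big)^{1/2},\qquad \varrho=\frac{C}{(1-\gamma\lambda)R-\gamma G}.
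$$

If $0<\varrho<1$, then model clipping is $(e_\delta(\nu),\delta)$-certified with

$$
\nu=\frac2\sigma\Big(C\varrho^T+\frac{\gamma G\varrho}{1-\varrho}\Big).
$$

*Proof.* Run the algorithm and the reference with the same noise. A $\chi^2_k$ variable falls below $k-2\sqrt{kz}$ with probability at most $e^{-z}$ [17]. Apply this to the component of $\xi_t$ in a hyperplane orthogonal to $y_t$, and likewise for $y_t'$. With probability at least $1-2Te^{-z}=1-\delta/2$, we have $\|x_t\|,\|x_t'\|\ge R$ for all $t<T$.

On this event, $F_t(x_t)$ and $F_t(x_t')$ have norm at least $C/\varrho$. At such points, $\Pi$ equals $\varrho$ times the projection onto the ball of radius $C/\varrho$. Therefore

$$
\|y_{t+1}-y_{t+1}'\|\le\varrho\big(\|y_t-y_t'\|+2\gamma G\big).
$$

Iterate from $\|y_0-y_0'\|\le2C$ and apply (3). ∎

For the third row of the table, with $G=10$, $T=30$ and $\delta=10^{-5}$, this gives $\varepsilon<210$.

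## 8 Conclusion

For smooth losses, the worst-case behaviour of model clipping is decided by comparing $\sqrt{1+\sigma^2d/C^2}$ with the condition number $b/a$ of the gradient step. Above the critical dimension, the forget set becomes undetectable after logarithmically many steps. Below it, one audit run can recover order $d$ bits after exponentially many steps. We leave open the behaviour at $\rho=1$ and the optimal dependence of the constants on $|\rho-1|$.

## Appendix A. Proof of Lemma 4.2

Let $g$ be the density of $\sigma\xi$. For $\|y\|=R\le C$, let $X=y+\sigma\xi$, and let $p_R$ be the density of $\|X\|$. Put

$$
\phi(R)=\big(R^2+(d-4)\sigma^2\big)^{-1/2},\qquad H=\tfrac12\sqrt{d(2+1/s)}.
$$

**Inverse moment of the radius.** The variable $\|X\|^2/\sigma^2$ is chi-squared with $d+2N$ degrees of freedom, where $N$ is Poisson with mean $\Lambda=R^2/2\sigma^2$. Using $t\le e^{-(1-t)}$,

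$$
\mathbb E\frac{\sigma^2}{\|X\|^2}=\mathbb E\frac1{d-2+2N}=\frac12\int_0^1t^{d/2-2}e^{-\Lambda(1-t)}\,dt\le\frac1{d-4+2\Lambda}.
$$

By Cauchy–Schwarz,

$$
\mathbb E\|X\|^{-1}\le\phi(R). \tag{6}
$$

**Density of the radius.** Apply the divergence theorem to the field $x\,g(x-y)$ on the ball of radius $z$. This gives

$$
z\,p_R(z)=\mathbb E\big[W\,\mathbf 1\{\|X\|\le z\}\big],\qquad W=d-\|\xi\|^2-\langle y,\xi\rangle/\sigma.
$$

The variable $W$ has mean zero and variance $2d+R^2/\sigma^2\le d(2+1/s)$. Hence

$$
z\,p_R(z)\le\tfrac12\mathbb E|W|\le H. \tag{7}
$$

**Integral over one sphere.** Hölder's inequality and (6) give

$$
Ph(y)^{d+1}\le\big(\mathbb E\|X\|^{-1}\big)^d\,\mathbb E\big[h(X)^{d+1}\|X\|^d\big]\le\phi(R)^d\int h(x)^{d+1}\|x\|^d\,g(x-y)\,dx.
$$

Let $\|x\|=z$. The average of $g(x-y)$ over the direction of $y$ equals its average over the direction of $x$. With $dS$ denoting surface measure, this says

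$$
\int_{\|y\|=R}g(x-y)\,dS(y)=(R/z)^{d-1}p_R(z).
$$

Combining the last two displays with (7), we obtain

$$
I(R):=\int_{\|y\|=R}Ph(y)^{d+1}\,dS(y)\le H\,\phi(R)^dR^{d-1}\int h^{d+1}.
$$

Since $R\phi(R)\le C\phi(C)=\theta$ and $\phi(R)\le\phi(0)$,

$$
I(R)\le H\phi(0)\,\theta^{d-1}\int h^{d+1}\qquad(0<R\le C). \tag{8}
$$

**Assembling the bound.** In polar coordinates, the left side of the lemma equals

$$
\int_0^CI(R)\,dR+I(C)\int_C^\infty\Big(\frac CR\Big)^{d+1}\Big(\frac RC\Big)^{d-1}dR=\int_0^CI(R)\,dR+C\,I(C).
$$

By (8), this is at most $\big(2HC\phi(0)/\theta\big)\,\theta^d\int h^{d+1}$. Finally, for $d\ge8$,

$$
\Big(\frac{2HC\phi(0)}{\theta}\Big)^2=d\Big(2+\frac1s\Big)\Big(1+\frac{d}{(d-4)s}\Big)\le4d\Big(1+\frac1s\Big)^2=A^2.\qquad∎
$$

## Appendix B. Proof of Lemma 5.1

Fix $S$, and write $v=v_S$ and $Q=\sqrt{1+s}$. Since $C=1$, we have $\sigma^2=s/d$ and $\rho=b/(aQ)$. The hypotheses imply $w_t\le1\le Q$.

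**An auxiliary chain.** Run (1) from $y_0=v$ with the same noise, but with the maps

$$
\widetilde F_t(x)=ax+(b-a)h_tv.
$$

Below, $x_t$ and $y_t$ refer to this chain. It agrees with the true chain for as long as $\pi_t(x_t)=h_tv$. It therefore suffices to prove this equality for all $t\le T$, outside an event of probability at most (5).

Write $x_t=p_tv+z_t$ with $z_t\perp v$. The law of the auxiliary chain is invariant under orthogonal maps that fix $v$. So, given $\|z_t\|$, the direction of $z_t$ is uniform on the unit sphere of $v^\perp$.

**The good event.** For each $t\le T$, consider the conditions

$$
\langle\sigma\xi_t,v\rangle\ge-w_t,\qquad \|x_t\|\le Q+w_t,\qquad \langle z_t,v_{S'}\rangle\le w_t\ \text{ for all }S'. \tag{9}
$$

Given $y_t\in\mathbb B$, the norm $\|x_t\|$ is a $\sigma$-Lipschitz function of $\xi_t$ with mean at most $Q$. By Gaussian concentration, each of the first two conditions fails with probability at most $e^{-dw_t^2/2s}$.

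A uniform unit vector in $\mathbb R^k$ has inner product above $\eta>0$ with a fixed unit vector with probability at most $e^{-k\eta^2/2}$ [18, Lemma 2.2]. Thus, for each $S'$,

$$
\Pr\big[\|z_t\|\le2Q,\ \langle z_t,v_{S'}\rangle>w_t\big]\le e^{-(d-1)w_t^2/8Q^2}.
$$

The second condition in (9) implies $\|z_t\|\le2Q$. A union bound now shows that (9) holds for all $t\le T$ outside an event of probability at most (5).

**Induction.** Assume (9) for all $t\le T$. We claim that $\langle y_t,v\rangle\ge h_t+3w_t$. This holds at $t=0$, because $\langle y_0,v\rangle=1$.

Suppose it holds at $t$. Then $p_t\ge h_t+2w_t$. For $S'\ne S$,

$$
\langle x_t-h_tv,\;v_{S'}-v\rangle=-(p_t-h_t)\big(1-\langle v,v_{S'}\rangle\big)+\langle z_t,v_{S'}\rangle\le-w_t+w_t=0.
$$

This is the optimality condition for projection onto $h_t\mathcal K$, so $\pi_t(x_t)=h_tv$.

If $t<T$, put $u=\widetilde F_t(x_t)$. Then

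$$
\langle u,v\rangle=ap_t+(b-a)h_t\ge bh_t,\qquad \|u\|\le a(Q+w_t)+(b-a)h_t\le aQ+bh_t.
$$

Therefore, by (4),

$$
\langle y_{t+1},v\rangle=q(u)\langle u,v\rangle\ge h_t\min\Big\{b,\frac{b}{aQ+bh_t}\Big\}=h_t\min\Big\{b,\frac{\rho}{1+\rho h_t}\Big\}\ge h_{t+1}+3w_{t+1}.
$$

This completes the induction. The two chains agree up to time $T$ and $\pi_T(x_T)=h_Tv_S$, so the guess is right. ∎
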